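\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]{\noindent{\textsc{#1.}}}{\hfill$\Box$\medskip\par}

\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\pt}{\partial_t}
\newcommand{\LL}[1]{\mathbf{L}^{#1}}
\newcommand{\HH}[1]{\mathbf{H}^{#1}}
\newcommand{\dd}[1]{\,\mathrm{d}{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Eradication and minimal dose for a parabolic model of glioma therapy with a fast replicating virus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine which stationary infusions of an oncolytic virus eradicate the tumor, asymptotically in time, in the parabolic glioma model of Garavello and Rossi on a bounded domain. We assume that the replication rate $\sigma$ of the virus is at least twice the growth rate $r$ of the tumor. Then an infusion, however localized, eradicates every tumor, however large, if and only if the principal eigenvalue of a scalar elliptic operator is nonnegative. Moreover, if a bounded time dependent therapy eradicates one nontrivial tumor, then its time average eradicates all of them. The least long-run dose is therefore attained by a stationary infusion independent of the tumor, which we characterize.

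The factor two is optimal in the class of all domains: whenever $\sigma<2r$, there are a smooth domain and a stationary infusion which eradicates all small tumors and yet sustains a stationary one.
\end{abstract}

\section{Introduction}\label{se:introduction}

This paper is about a $3\times3$ parabolic system, introduced by Garavello and Rossi~\cite{GR}, which describes the treatment of glioma with oncolytic viruses. Cancer cells grow and absorb the virus; once infected, they die and release new virus. The control is the rate at which virus is infused, as a function of time and position. The paper~\cite{GR} treats well posedness, the existence of optimal controls on a finite horizon, and first order conditions. We address the question that lies behind these control problems: which infusions make the tumor disappear, and which of them uses the least virus?

For a very small tumor the answer is given by linearization. A stationary infusion $u(x)$ builds up a virus density $V_u(x)$, and the fate of the tumor is decided by the sign of a principal eigenvalue $\lambda(u)$. A large tumor, instead, absorbs the virus and pushes its density below $V_u$. The absorbed virus comes back multiplied, but later and elsewhere. The system has no comparison principle and no carrying capacity, and the bounds in~\cite{GR} grow exponentially in time. Thus it is not even clear that the tumor stays bounded.

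Earlier work on the outcome of virotherapy falls into a few groups. For ODE models, thresholds on the burst size are found in~\cite{Tian} and optimal schedules in~\cite{RLS}. The geometry of the injection is studied, for a radial free boundary model, in~\cite{FriedmanTao,WBKW}. For parabolic models with no infusion, a critical virus production rate is identified in~\cite{TaoWinkler} and travelling waves are constructed in~\cite{MH}. In ecology, extinction criteria based on principal eigenvalues are classical and usually rest on a comparison with the linearized problem; see~\cite{CC,GM}. For host--pathogen systems in heterogeneous media it is known that backward bifurcations may spoil such criteria; see~\cite{WSZ}, which concerns the extinction of the pathogen. We are not aware of an earlier exact criterion for the eradication of large tumors by a nonuniform infusion, in a model where cells absorb the virus.

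Our results depend on the growth rate $r$ of the tumor and on the rate $\sigma$ at which the infection multiplies inside a dense tumor; see~\eqref{eq:rates}. Let $\sigma\ge 2r$. Then, on every smooth bounded domain, a stationary infusion $u$ eradicates all tumors if and only if $\lambda(u)\ge0$. Moreover, \emph{if any bounded therapy eradicates one nontrivial tumor, then its time average eradicates every tumor} (Theorem~\ref{thm:criterion}). This reduces the problem of eradication with least long-run dose to a stationary convex problem, for which we give necessary and sufficient optimality conditions (Theorem~\ref{thm:optimal}). The virus may have any diffusivity. The infected cells may also be removed by the immune system at any rate below a fixed bound, which enters the definition of $\sigma$.

The condition $\sigma\ge2r$ cannot be weakened. For every choice of the constants with $\sigma<2r$, the criterion fails on a suitable thin ring (Theorem~\ref{thm:sharp}). The factor two is an effect of spatial heterogeneity, since for uniform infusions $\sigma>r$ is enough (Remark~\ref{rmk:uniform}).

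The new tool is a Lyapunov functional of the form $\int\rho_1^2/(1+2w)$. Here $\rho_1$ is the density of uninfected cells, and $w$ is an auxiliary field, nonlocal in space and time, which records the past infections. It is chosen so that the loss of virus by absorption cancels exactly, with no loss in the eigenvalue. Quotient functionals as such are well known, from the Gierer--Meinhardt system~\cite{MT} and from the relative entropy method~\cite{MMP}. Our necessary condition adapts the averaging argument for linear equations of~\cite{HSV}, and the counterexample uses thin domains in the spirit of~\cite{HR}.

Section~\ref{se:def} presents the model and the notation. Section~\ref{se:eradication} contains the Lyapunov functional and the eradication theorem, and Section~\ref{se:necessary} the converse. In Section~\ref{se:optimal} we solve the minimal dose problem, and in Section~\ref{se:sharp} we construct the counterexample. The standard facts on linear problems that we need are collected in Appendix~\ref{se:base}.

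\section{Basic definitions and notations}\label{se:def}

Let $\Omega\subseteq\R^N$, $N\ge2$, be open, bounded and connected, with smooth boundary. We study the system
\begin{equation}\label{eq:model}
\left\{
\begin{array}{l}
\pt\rho_1=\Delta\rho_1+(\alpha-\delta_1)\rho_1-\beta\rho_1v\\
\pt\rho_2=\Delta\rho_2+\beta\rho_1v-\delta_2\rho_2-k\rho_2\\
\pt v=D\Delta v+b\delta_2\rho_2-B\rho_1v-\delta_vv+u
\end{array}
\right.
\end{equation}
for $t>0$ and $x\in\Omega$. Here and below, all equations carry homogeneous Neumann conditions. The unknowns $\rho_1$, $\rho_2$ and $v$ are the densities of uninfected cancer cells, of infected cancer cells and of free virus. The constants $\alpha,\beta,\delta_1,\delta_2,\delta_v,b,B,D$ are positive, with $\alpha>\delta_1$. The function $k=k(t,x)$ is measurable, with $0\le k\le\xi$ for a constant $\xi\ge0$. The system of~\cite{GR} is the case $D=1$, $\xi=0$. We set
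\begin{equation}\label{eq:rates}
r=\alpha-\delta_1,\qquad \delta=\delta_2+\xi,\qquad \sigma=\frac{b\beta\delta_2}{B}-\delta .
\end{equation}

\begin{definition}\label{def:basic}
A \emph{datum} is an initial value $(\rho_{1,o},\rho_{2,o},v_o)\in\LL\infty(\Omega;\R_+^3)$. It is \emph{nontrivial} if $\rho_{1,o}\not\equiv0$. A \emph{control} is a function $u\in\LL\infty(\R_+\times\Omega;\R_+)$, and a \emph{profile} is a control independent of time.

A profile $\bar u$ is a \emph{mean profile} of the control $u$ if $T_n^{-1}\int_0^{T_n}u(t)\dd t\to\bar u$ weakly$^*$ in $\LL\infty(\Omega)$ for some sequence $T_n\to+\infty$.

A control \emph{cures} a datum if the corresponding solution to~\eqref{eq:model} satisfies
\[
\lim_{t\to+\infty}\norm{\rho_1(t)+\rho_2(t)}_{\LL\infty(\Omega)}=0 .
\]
\end{definition}

Solutions are weak solutions, bounded on bounded time intervals, as in \cite[Definition~2.1]{GR}. Every datum and control give a unique global nonnegative solution. For $D=1$ and $\xi=0$ this is~\cite[Theorem~3.2]{GR}. The general case is the same: a contraction argument gives a nonnegative local solution, and the comparison principle bounds $\rho_1$, $\rho_1+\rho_2$ and $v$, in this order.

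Let $R=(\delta_v-D\Delta)^{-1}$. In the absence of a tumor, a profile $u$ produces the virus density $V_u=Ru$. For $d>0$ define
\begin{equation}\label{eq:lambda}
\lambda_d(u)=\min\left\{\int_\Omega\left(d\abs{\nabla f}^2+(\beta V_u-r)f^2\right)\dd x:\ f\in\HH1(\Omega),\ \norm f_{\LL2}=1\right\}.
\end{equation}
We write $\lambda=\lambda_1$, denote by $\varphi_u$ the positive minimizer for $d=1$, and set $\Psi_u=\beta R(\varphi_u^2)$. The letters $c$ and $C$ denote positive constants independent of time, which may change from line to line.

\subsection{Meaning of the parameters}

In a very dense tumor each released virus is absorbed at once, so that $B\rho_1v\approx b\delta_2\rho_2$. If $k=\xi$, the second equation in~\eqref{eq:model} then becomes $\pt\rho_2\approx\Delta\rho_2+\sigma\rho_2$. Thus $\sigma\ge2r$ means that the doubling time of the infection is at most half that of the untreated tumor.

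The term $k\rho_2$ represents the innate immune response, which is left out in~\cite{GR}. In the five equation model of~\cite{RLS}, from which~\cite{GR} starts, this response acts on the infected cells through a saturating rate with values in $[0,\xi]$. Since our $k$ is arbitrary, the results of Sections~\ref{se:eradication}--\ref{se:optimal} hold whatever the dynamics of the immune variables.

\subsection{Normalization and first estimates}

Replacing $(\rho_1,\rho_2,v,u)$ by $(B\rho_1,B\rho_2,\beta v,\beta u)$ turns~\eqref{eq:model} into
\begin{equation}\label{eq:norm}
\left\{
\begin{array}{l}
\pt\rho_1=\Delta\rho_1+(r-v)\rho_1\\
\pt\rho_2=\Delta\rho_2+\rho_1v-(\delta_2+k)\rho_2\\
\pt v=D\Delta v+(\sigma+\delta)\rho_2-\rho_1v-\delta_vv+u .
\end{array}
\right.
\end{equation}
Theorems and remarks are stated in the original variables. Lemmas and proofs refer to~\eqref{eq:norm}, so that $\beta=B=1$ there. We denote by $M(t)=\int_\Omega\rho_1(t,x)\dd x$ the mass of uninfected cells.

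\begin{lemma}\label{lem:basic}
For $t\ge0$ and $j\in\{1,\infty\}$ we have $\norm{\rho_1(t+1)}_{\LL\infty}\le CM(t)$ and
\[
\norm{\rho_1(t)+\rho_2(t)}_{\LL j}\le e^{-\delta_2t}\norm{\rho_{1,o}+\rho_{2,o}}_{\LL j}
+(r+\delta_2)\int_0^te^{-\delta_2(t-s)}\norm{\rho_1(s)}_{\LL j}\dd s .
\]
If $M$ is bounded, then $\rho_1$, $\rho_2$ and $v$ are bounded on $\R_+\times\Omega$.
\end{lemma}

\begin{proof}
By comparison, $\rho_1(t+s)\le e^{rs}e^{s\Delta}\rho_1(t)$, and the first estimate follows from~\eqref{eq:kernel}. The second one follows from $(\pt-\Delta+\delta_2)(\rho_1+\rho_2)\le(r+\delta_2)\rho_1$. For the last statement use also $(\pt-D\Delta+\delta_v)v\le(\sigma+\delta)\rho_2+u$.
\end{proof}

\section{Global eradication}\label{se:eradication}

Here we show that a sign condition on the eigenvalue forces every tumor to disappear. The first step measures how far the tumor can push the virus below its tumor free level. Given a solution to~\eqref{eq:norm}, let $w\ge0$ solve
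\begin{equation}\label{eq:w}
\pt w=D\Delta w-\delta_vw+\rho_2,\qquad w(0)=0 .
\end{equation}
Although $w$ diffuses like the virus, we apply to it the heat operator of the cells, $L=\pt-\Delta$.

\begin{lemma}\label{lem:key}
Let $\bar u$ be a profile, $V=V_{\bar u}$, and let $u$ be a control with $u\ge\bar u$. Then, almost everywhere,
\begin{equation}\label{eq:key}
v+Lw\ge V+\sigma w-\eps(t),\qquad\text{where }\ \eps(t)=\norm V_{\LL\infty}e^{-\delta_vt}.
\end{equation}
\end{lemma}

\begin{proof}
Set $P_t=e^{t(D\Delta-\delta_v)}$ and $(\mathcal Gf)(t)=\int_0^tP_sf(t-s)\dd s$, so that $w=\mathcal G\rho_2$. The function $g=L\rho_2=\rho_1v-(\delta_2+k)\rho_2$ is bounded on bounded time intervals. We claim that
\begin{equation}\label{eq:commute}
Lw=P_t\,\rho_{2,o}+\mathcal Gg .
\end{equation}
Indeed, denote by a hat the component along a Neumann eigenfunction of $-\Delta$ with eigenvalue $\Lambda$. Then $\hat\rho_2'+\Lambda\hat\rho_2=\hat g$ and $\hat w(t)=\int_0^te^{-(D\Lambda+\delta_v)s}\hat\rho_2(t-s)\dd s$. Hence
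\[
\hat w'(t)+\Lambda\hat w(t)=e^{-(D\Lambda+\delta_v)t}\hat\rho_2(0)+\int_0^te^{-(D\Lambda+\delta_v)s}\hat g(t-s)\dd s,
\]
which is~\eqref{eq:commute}. Next, observe that
\[
(\sigma+\delta)\rho_2-\rho_1v=\sigma\rho_2-g+(\xi-k)\rho_2\ge\sigma\rho_2-g
\]
and that $\mathcal G\bar u=V-P_tV$. Duhamel's formula for $v$ and~\eqref{eq:commute} give
\[
v\ge P_tv_o+\mathcal G(\sigma\rho_2-g+\bar u)=V+\sigma w-Lw+P_t(v_o+\rho_{2,o}-V).
\]
The last term is at least $-\eps(t)$.
\end{proof}

\begin{theorem}\label{thm:cure}
Assume $\sigma>r$ and set
\[
\theta=\max\left\{\frac12,\frac r\sigma\right\},\qquad d=4\theta(1-\theta),
\]
so that $d=1$ and $\lambda_d=\lambda$ when $\sigma\ge2r$. Let $\bar u$ be a profile with $\lambda_d(\bar u)\ge0$. Then every control $u\ge\bar u$ cures every datum. More precisely, with constants that may depend on the solution,
\begin{equation}\label{eq:decay}
\norm{\rho_1(t)+\rho_2(t)}_{\LL\infty}\le
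\begin{cases}
Ce^{-ct}&\text{if }\lambda_d(\bar u)>0,\\
C(1+t)^{-1}&\text{if }\lambda_d(\bar u)=0 .
\end{cases}
\end{equation}
If $\lambda_d(\bar u)>0$, $u=\bar u$ and the datum is nontrivial, then
\begin{equation}\label{eq:rate}
ce^{-\lambda(\bar u)t}\le\rho_1(t,x)\le Ce^{-\lambda(\bar u)t}\qquad\text{for }t\ge1,\ x\in\Omega .
\end{equation}
\end{theorem}

\begin{proof}
Let $V=V_{\bar u}$, $p=1/(1-\theta)\ge2$ and $\kappa=1/\theta$. Then
\begin{equation}\label{eq:exponents}
(p-1)\kappa=p,\qquad \frac{4(p-1)}{p^2}=d,\qquad \kappa r\le\sigma .
\end{equation}
With $w$ as in~\eqref{eq:w}, define
\[
G=1+\kappa w,\qquad h=\frac{\rho_1}{G},\qquad E(t)=\int_\Omega Gh^p\dd x=\int_\Omega\frac{\rho_1^p}{G^{p-1}}\dd x .
\]
For $\sigma\ge2r$ we have $p=\kappa=2$.

\medskip\noindent\textbf{Step 1: the differential inequality.}
By Proposition~\ref{prop:heat}, $E$ is continuous on $[0,+\infty)$ and locally absolutely continuous on $(0,+\infty)$, with
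\[
E'=\int_\Omega\left(ph^{p-1}\pt\rho_1-(p-1)h^p\pt G\right)\dd x .
\]
Insert $\pt\rho_1=\Delta\rho_1+(r-v)Gh$ and $\pt G=\Delta G+\kappa Lw$, and integrate by parts. Since $\nabla\rho_1-h\nabla G=G\nabla h$, we obtain
\begin{equation}\label{eq:identity}
\frac1pE'=-(p-1)\int_\Omega Gh^{p-2}\abs{\nabla h}^2\dd x+\int_\Omega h^p\bigl[(r-v)G-Lw\bigr]\dd x .
\end{equation}
By~\eqref{eq:key} and~\eqref{eq:exponents},
\begin{align*}
(r-v)G-Lw&=r-(v+Lw)+\kappa(r-v)w\\
&\le r-V+\eps(t)-(\sigma-\kappa r)w-\kappa vw\\
&\le r-V+\eps(t)-\kappa vw .
\end{align*}
Moreover, $G\ge1$ gives $(p-1)Gh^{p-2}\abs{\nabla h}^2\ge d\,|\nabla h^{p/2}|^2$. Applying~\eqref{eq:lambda} to $h^{p/2}$, we deduce from~\eqref{eq:identity} that
\begin{equation}\label{eq:lyapunov}
\frac1pE'\le-\lambda_d(\bar u)\int_\Omega h^p\dd x-\kappa\int_\Omega h^pvw\dd x+\eps(t)E .
\end{equation}
Since $\eps$ is integrable and $\lambda_d(\bar u)\ge0$, the function $E$ is bounded.

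\medskip\noindent\textbf{Step 2: boundedness of the solution.}
Let $M^*(t)=\max_{[0,t]}M$. Lemma~\ref{lem:basic} with $j=1$ and~\eqref{eq:w} imply $\int_\Omega G(t)\dd x\le C(1+M^*(t))$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
M(t)=\int_\Omega Gh\dd x\le E(t)^{1/p}\left(\int_\Omega G\dd x\right)^{1-1/p}.
\end{equation}
Hence $M^*\le C(1+M^*)^{1-1/p}$, and $M$ is bounded. By Lemma~\ref{lem:basic} and~\eqref{eq:w}, the functions $\rho_1,\rho_2,v,G$ are bounded on $\R_+\times\Omega$ by a constant $C_0$. In particular,
\begin{equation}\label{eq:equivalence}
\int_\Omega h^p\dd x\ge cE,\qquad M\le CE^{1/p}.
\end{equation}

\medskip\noindent\textbf{Step 3: the case $\lambda_d(\bar u)>0$.}
By~\eqref{eq:lyapunov} and~\eqref{eq:equivalence}, $E$ and $M$ decay exponentially, and Lemma~\ref{lem:basic} yields~\eqref{eq:decay}.

If $u=\bar u$, then $(\pt-D\Delta+\delta_v)(v-V)$ decays exponentially in $\LL\infty(\Omega)$, so that $\norm{v(t)-V}_{\LL\infty}$ is integrable. For a nontrivial datum, $\rho_1(1)\ge e^{-C_0}e^{\Delta}\rho_{1,o}\ge c$. Now~\eqref{eq:rate} follows by comparing $\rho_1$, for $t\ge1$, with multiples of
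\[
\varphi_{\bar u}(x)\exp\left(-\lambda(\bar u)t\pm\int_1^t\norm{v(s)-V}_{\LL\infty}\dd s\right).
\]

\medskip\noindent\textbf{Step 4: the case $\lambda_d(\bar u)=0$.}
Here $\bar u\not\equiv0$, because $\lambda_d(0)=-r$. Since $(\pt-D\Delta+\delta_v+C_0)v\ge\bar u$, estimate~\eqref{eq:kernel} gives $v\ge c$ for $t\ge1$. The inequalities $-C_0M\le M'\le rM$ show that the values of $M$ on any interval of length $2$ are comparable. Hence, again by~\eqref{eq:kernel},
\[
\rho_2(t)\ge\int_{t-2}^{t-1}e^{(t-s)(\Delta-\delta)}(\rho_1v)(s)\dd s\ge cM(t)\qquad\text{for }t\ge3,
\]
and then $w(t)\ge cM(t)$ for $t\ge4$. Moreover $\norm{\rho_1(t)}_{\LL\infty}\le CM(t-1)\le CM(t)$, so that $M\ge cE^{1/p}$. Thus~\eqref{eq:lyapunov} becomes
\[
E'\le-cE^{1+1/p}+p\,\eps(t)E\qquad\text{for }t\ge4 .
\]
The function $\tilde E=E\exp(-p\int_0^t\eps)$ is comparable with $E$ and satisfies $\tilde E'\le-c\tilde E^{1+1/p}$. Therefore $M\le CE^{1/p}\le C(1+t)^{-1}$, and Lemma~\ref{lem:basic} completes the proof.
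\end{proof}

\section{Necessary conditions for eradication}\label{se:necessary}

We now bound from below the tumor that survives a given therapy. The bound involves only the time average of the control and needs no assumption on $\sigma$.

\begin{theorem}\label{thm:necessary}
Let $\bar u$ be a mean profile of the control $u$. Then, for every nontrivial datum,
\begin{equation}\label{eq:persistence}
\limsup_{t\to+\infty}\norm{\rho_1(t)+\rho_2(t)}_{\LL\infty}\ge-\frac{\delta_v}{b\beta\delta_2}\,\lambda(\bar u).
\end{equation}
\end{theorem}

\begin{proof}
Call $\ell$ the upper limit, in the variables of~\eqref{eq:norm}. We may assume that it is finite. Then the solution is bounded, and $\rho_1$ is continuous and positive on $[1,+\infty)\times\overline\Omega$. Let $V$, $\varphi$, $\Psi$ correspond to $\bar u$. Testing the first equation with $\varphi^2/\rho_1$, we get
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int_\Omega\varphi^2\log\rho_1\dd x
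&=\int_\Omega\left(\abs{\varphi\nabla\log\rho_1-\nabla\varphi}^2-\abs{\nabla\varphi}^2+(r-v)\varphi^2\right)\dd x\\
&\ge-\lambda(\bar u)+\int_\Omega(V-v)\varphi^2\dd x .
\end{align*}
Testing the third equation with $\Psi\ge0$, we get
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega v\Psi\dd x\le\int_\Omega\left(-v\varphi^2+u\Psi+(\sigma+\delta)\rho_2\Psi\right)\dd x .
\]
Note that $\int_\Omega V\varphi^2=\int_\Omega\bar u\Psi$ and $\int_\Omega\Psi=1/\delta_v$. Subtracting,
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega\left(\varphi^2\log\rho_1-v\Psi\right)\dd x
\ge-\lambda(\bar u)+\int_\Omega(\bar u-u)\Psi\dd x-\frac{\sigma+\delta}{\delta_v}\norm{\rho_2(t)}_{\LL\infty}.
\]
The integral on the left is finite at $t=1$ and bounded from above. Integrate over $[1,T_n]$, with $T_n$ as in Definition~\ref{def:basic}, divide by $T_n$ and let $n\to+\infty$. This gives $(\sigma+\delta)\ell\ge-\delta_v\lambda(\bar u)$, which is~\eqref{eq:persistence} in the original variables.
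\end{proof}

The two previous theorems combine into the central result of the paper.

\begin{theorem}\label{thm:criterion}
Assume $\sigma\ge2r$. For a profile $\bar u$ the following statements are equivalent.
\begin{enumerate}
\item $\lambda(\bar u)\ge0$.
\item Every control $u\ge\bar u$ cures every datum.
\item The profile $\bar u$ cures every datum.
\item Some control having $\bar u$ as a mean profile cures some nontrivial datum.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:cure} shows that 1 implies 2. Clearly 2 implies 3 and 3 implies 4. By Theorem~\ref{thm:necessary}, 4 implies 1.
\end{proof}

\begin{remark}
The eigenvalue $\lambda$ does not involve $b$, $B$, $\delta_2$ or $k$. Hence, once $\sigma\ge2r$, neither a larger burst size $b$ nor the suppression of the immune response enlarges the set of curative profiles. This set is convex, by Proposition~\ref{prop:lambda}. Note that we do not claim that every time dependent control with a curative mean profile is itself curative.
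\end{remark}

\begin{remark}\label{rmk:uniform}
For a constant profile, $\lambda_d(\bar u)=\beta\bar u/\delta_v-r$ for every $d$. By Theorems~\ref{thm:cure} and~\ref{thm:necessary}, the equivalence then holds as soon as $\sigma>r$.
\end{remark}

\section{Optimal control problem}\label{se:optimal}

This section deals with the cheapest way to cure a given tumor. Fix $U\in\LL\infty(\Omega;\R_+)$, the largest infusion rate allowed at each point. For instance, $U$ may vanish outside the region reached by a catheter. A control is \emph{admissible} if $u(t,x)\le U(x)$. Given $q\ge1$ and a nontrivial datum, we minimize the long-run dose
\begin{equation}\label{eq:J}
J(u)=\liminf_{T\to+\infty}\frac1T\int_0^T\int_\Omega u^q(t,x)\dd x\dd t
\end{equation}
among the admissible controls that cure the datum. We compare this problem with the stationary convex problem
\begin{equation}\label{eq:static}
\min\left\{\int_\Omega u^q\dd x:\ u\in\LL\infty(\Omega),\ 0\le u\le U,\ \lambda(u)\ge0\right\},
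\end{equation}
in which the datum does not appear.

\begin{theorem}\label{thm:optimal}
Assume $\sigma\ge2r$.
\begin{enumerate}
\item If $\lambda(U)<0$, no admissible control cures any nontrivial datum.
\item If $\lambda(U)\ge0$, problem~\eqref{eq:static} has a unique solution $u^*$. The profile $u^*$ cures every datum, and $J(u^*)\le J(u)$ for every admissible control $u$ that cures at least one nontrivial datum.
\item Let $\lambda(U)>0$. An admissible profile $u$ equals $u^*$ if and only if $\lambda(u)=0$ and there is $\mu>0$ such that, for a.e.\ $x\in\Omega$,
\begin{equation}\label{eq:kkt}
u(x)\ \text{ minimizes }\ z\mapsto z^q-\mu\Psi_u(x)z\ \text{ on }[0,U(x)].
\end{equation}
\item Let $\lambda(U)>0$ and $q=1$. Then, almost everywhere,
\[
u^*(x)=
\begin{cases}
U(x)&\text{if }\mu\Psi_{u^*}(x)>1,\\
\delta_vr/\beta&\text{if }\mu\Psi_{u^*}(x)=1,\\
0&\text{if }\mu\Psi_{u^*}(x)<1 .
\end{cases}
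\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:lambda} throughout. Every admissible control has a mean profile $\bar u\le U$, and $\lambda(\bar u)\le\lambda(U)$. Thus point 1 follows from Theorem~\ref{thm:necessary}.

Let $\lambda(U)\ge0$. The feasible set in~\eqref{eq:static} is nonempty, convex and weakly$^*$ sequentially compact, and the cost is convex. Hence a minimizer exists. It is not zero, since $\lambda(0)=-r$. It satisfies $\lambda=0$, since otherwise a smaller multiple of it would be feasible.

If $u_1$ and $u_2$ are minimizers, so is $u=(u_1+u_2)/2$, and all three have $\lambda=0$. By~\eqref{eq:supergradient}, $\int_\Omega(u_i-u)\Psi_u\ge0$ for $i=1,2$. The two integrals add up to zero, so equality holds in~\eqref{eq:supergradient}. Therefore $V_{u_i}=V_u$, and $u_1=u_2$.

By Theorem~\ref{thm:criterion}, $u^*$ cures every datum. Let now the admissible control $u$ cure a nontrivial datum. Choose $T_n$ realizing the lower limit in~\eqref{eq:J} and such that the averages of $u$ over $[0,T_n]$ converge weakly$^*$ to a profile $\bar u$. By Theorem~\ref{thm:necessary}, $\bar u$ is feasible for~\eqref{eq:static}. Jensen's inequality and weak lower semicontinuity give $J(u)\ge\int_\Omega\bar u^q\ge J(u^*)$. This proves point 2.

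If $\lambda(U)>0$, Slater's condition holds for~\eqref{eq:static}. By~\cite[Section~8.3]{Luenberger} there is $\mu\ge0$ such that $u^*$ minimizes $\int_\Omega u^q-\mu\lambda(u)$ over $0\le u\le U$. Since $u^*\ne0$, we have $\mu>0$. Differentiating, we find
\[
\int_\Omega\left(q(u^*)^{q-1}-\mu\Psi_{u^*}\right)(u-u^*)\dd x\ge0\qquad\text{whenever }0\le u\le U,
\]
which is~\eqref{eq:kkt}. Conversely, let $u$ satisfy $\lambda(u)=0$ and~\eqref{eq:kkt}. By~\eqref{eq:supergradient}, every feasible $\tilde u$ satisfies
\[
\int_\Omega(\tilde u^q-u^q)\dd x\ge\mu\int_\Omega(\tilde u-u)\Psi_u\dd x\ge\mu\lambda(\tilde u)\ge0,
\]
so that $u=u^*$. This proves point 3.

For point 4, only the set $Z=\{\mu\Psi_{u^*}=1\}$ needs an argument. Recall that the Laplacian of an $\HH2$ function vanishes a.e.\ on each of its level sets; apply~\cite[Lemma~7.7]{GT} twice. The equation for $\Psi_{u^*}$ then gives $\varphi_{u^*}^2=\delta_v/\mu$ a.e.\ on $Z$. The equation for $\varphi_{u^*}$ gives in turn $V_{u^*}=r$ a.e.\ on $Z$. Finally, the equation for $V_{u^*}$ gives $u^*=\delta_vr$ a.e.\ on $Z$.
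\end{proof}

\begin{remark}
It is observed in~\cite{GR} that intravenous administration corresponds to controls independent of $x$. If $\sigma\ge2r$ and $U\ge\delta_vr/\beta$, this restriction costs nothing in~\eqref{eq:J}. Indeed, a constant test function in~\eqref{eq:lambda} shows that every feasible profile has average at least $\delta_vr/\beta$. By Jensen's inequality, $u^*\equiv\delta_vr/\beta$.
\end{remark}

\section{Sharpness of the condition \texorpdfstring{$\sigma\ge2r$}{on the replication rate}}\label{se:sharp}

Our last aim is to show that Theorem~\ref{thm:criterion} fails below the threshold $\sigma=2r$, whatever the other constants.

\begin{theorem}\label{thm:sharp}
Fix $N\ge2$ and constants in~\eqref{eq:model} with $\sigma<2r$, and let $k\equiv\xi$. There are a smooth, bounded and connected domain $\Omega\subseteq\R^N$ and a profile $u$ such that:
\begin{enumerate}
\item $\lambda(u)>0$, and $u$ cures every datum with $\norm{\rho_{1,o}}_{\LL\infty}$ small enough;
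\item system~\eqref{eq:model} with the control $u$ has a stationary solution with positive components.
\end{enumerate}
\end{theorem}

We reduce the theorem to the sign of one integral. We obtain this sign on a weighted half line, and then carry it over to an interval and to a domain in $\R^N$.

\subsection{Reduction to an integral inequality}

Define the self-adjoint operators $S=(\delta-\Delta)^{-1}$ and $K=R\,[(\sigma+\delta)S-I]$, and set
\[
Q(u)=\int_\Omega V_u\,\varphi_u\,K(\varphi_u^2)\dd x .
\]

\begin{lemma}\label{lem:reduction}
Suppose that a profile $\bar u$ on $\Omega$ satisfies $\inf\bar u>0$, $\lambda(\bar u)=0$ and $Q(\bar u)<0$. Then the conclusions of Theorem~\ref{thm:sharp} hold on $\Omega$.
\end{lemma}

\begin{proof}
Let $V$ and $\varphi$ correspond to $\bar u$. For $\eta>0$ set
\[
\rho_1=\eta\varphi,\qquad\rho_2=\eta S(V\varphi),\qquad v=V,\qquad u=\bar u-\eta\,[(\sigma+\delta)S-I](V\varphi).
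\]
Substitution shows that this is a positive stationary solution to~\eqref{eq:norm} with $k\equiv\xi$. For small $\eta$ we have $u\ge0$ and, by Proposition~\ref{prop:lambda},
\[
\lambda(u)=-\eta\int_\Omega\varphi^2K(V\varphi)\dd x+o(\eta)=-\eta\,Q(\bar u)+o(\eta)>0 .
\]

Fix such a $u$. Choose $\eta'>0$ so small that the principal eigenvalue $\lambda'$ of $-\Delta+V'-r$ is positive, where $V'=(\delta_v+\eta'-D\Delta)^{-1}u$. As long as a solution satisfies $\rho_1\le\eta'$, comparison gives $v\ge V'-\norm{V'}_{\LL\infty}e^{-\delta_vt}$, and hence
\[
\norm{\rho_1(t)}_{\LL\infty}\le C\norm{\rho_{1,o}}_{\LL\infty}e^{-\lambda't},
\]
with $C\ge1$ independent of the datum. If $C\norm{\rho_{1,o}}_{\LL\infty}<\eta'$, this estimate persists for all times, and the datum is cured by Lemma~\ref{lem:basic}.
\end{proof}

When $\lambda(\bar u)=0$, we have
\[
K(\varphi^2)=RS\,(\sigma+\Delta)\varphi^2=RS\left[(\sigma-2r+2V)\varphi^2+2\abs{\nabla\varphi}^2\right].
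\]
To make $Q$ negative we therefore inject a little virus in the middle of a large region where $\abs{\nabla\varphi}/\varphi$ is small.

\subsection{A weighted half line}

Given a positive weight $m(s)$ on an interval or on a circle, we use the measure $m\dd s$ and the operator $\Delta_mf=m^{-1}(mf')'$ associated with the form $\int(f')^2m\dd s$ on $\HH1(m)$. The symbols $R,S,K,V_u,\lambda,\varphi_u,Q$ keep their meaning. The operators $\delta_vR$ and $\delta S$ preserve positivity and do not increase the $\LL\infty$ norm.

\begin{definition}
A family of bounded nonnegative functions $u_\zeta=u_0+\zeta\chi$, with $\zeta\in[\zeta_-,\zeta_+]$, is a \emph{critical segment} if $\lambda(u_{\zeta_-})<0<\lambda(u_{\zeta_+})$ and $Q(u_\zeta)<0$ for all $\zeta\in[\zeta_-,\zeta_+]$.
\end{definition}

\begin{lemma}\label{lem:halfline}
Let $\sigma<2r$. There are a smooth positive weight $m$ on $[0,+\infty)$, a number $a>0$, and a critical segment $u_\zeta=\zeta\chi$ such that $\chi$ has compact support, $m'/m=2a$ for large $s$, and $r+\lambda(u_\zeta)<a^2$ for all $\zeta\in[\zeta_-,\zeta_+]$.
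\end{lemma}

\begin{proof}
Set $c_0=(2r-\sigma)/2$ and $\gamma=2\sqrt r$. Choose $\ell>0$ and a smooth function $g$ on $[0,+\infty)$, with $0<g\le\gamma$ on $(0,+\infty)$, such that
\[
g(s)=\sqrt r\tan(\sqrt r\,s)\ \text{ near }0,\qquad 2g^2\le c_0\ \text{ on }[0,\ell],\qquad g=\gamma\ \text{ on }[\ell+1,+\infty).
\]
By taking $\ell$ large we can make $\int_0^\ell g$ as large as we wish. Define $\phi$ and $m$ by
\[
\phi(s)=\exp\left(-\int_0^sg\right),\qquad\frac{m'}m=\frac{r+g^2-g'}{g},\qquad m(0)=1 .
\]
Then $m=1$ near $0$, and $m'/m=2a$ for $s\ge\ell+1$, where $a=\frac54\sqrt r$. Since $\inf m>0$, the space $\HH1(m)$ embeds in $\LL\infty$. A direct computation gives
\begin{equation}\label{eq:powers}
\Delta_m\phi^j=\left(-jr+j(j-1)g^2\right)\phi^j,\qquad j=1,2,3 .
\end{equation}
These three powers belong to the domain of $\Delta_m$, because $a<\gamma$ and $\phi'(0)=0$. The substitution $F=\sqrt m\,f$ shows that the essential spectrum of $-\Delta_m$ is $[a^2,+\infty)$. As $r<a^2$ and $\phi>0$, the number $r$ is the lowest eigenvalue of $-\Delta_m$, and it is simple and isolated.

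By~\eqref{eq:powers} and the positivity of the resolvents,
\[
S\phi^2\ge\frac{\phi^2}{\delta+2r},\qquad R\phi^j\ge\frac{\phi^j}{\delta_v+jDr},\qquad R\phi=\frac{\phi}{\delta_v+Dr}.
\]
Moreover $(\sigma+\Delta_m)\phi^2\le-c_0\phi^2+2\gamma^2\phi^2\mathbf 1_{\{s>\ell\}}$, and $\phi$ is decreasing. Therefore
\[
K(\phi^2)\le-c_1\phi^2+c_2\,\phi(\ell)^2,\qquad c_1=\frac{c_0}{(\delta+2r)(\delta_v+2Dr)},\quad c_2=\frac{2\gamma^2}{\delta\,\delta_v}.
\]
Let $\chi$ be the indicator function of $\{\phi\ge1/2\}$. Then
\begin{align*}
\int_0^\infty(R\chi)\,\phi\,K(\phi^2)\,m\dd s
&\le\int_0^\infty\chi\left(-c_1R\phi^3+c_2\phi(\ell)^2R\phi\right)m\dd s\\
&\le\left(-\frac{c_1}{4(\delta_v+3Dr)}+\frac{c_2\,\phi(\ell)^2}{\delta_v+Dr}\right)\int_0^\infty\chi\phi\,m\dd s .
\end{align*}
Since $c_1$ and $c_2$ do not depend on $\ell$ or $g$, we can fix $\ell$ and $g$ so that the right hand side is negative.

It remains to adjust the eigenvalue. Replace $\Delta_m$ by $\tau\Delta_m$, and denote by $\lambda(\zeta,\tau)$ and $Q(\zeta,\tau)$ the quantities associated with the profile $\zeta\chi$. The function $R\chi$ depends continuously on $\tau$ in $\HH1(m)$, and $K$ does so in operator norm. By the perturbation theory of simple eigenvalues~\cite{Kato}, $\lambda(\zeta,\tau)$ and its normalized eigenfunction in $\HH1(m)$ are continuous near $(0,1)$. Hence $Q(\zeta,\tau)/\zeta$ extends continuously to $\zeta=0$, and we have just shown that it is negative at $(0,1)$.

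Choose $\zeta_+>0$ and $\tau_0<1$ such that $Q/\zeta<0$ and $r+\lambda<\tau a^2$ on $[0,\zeta_+]\times[\tau_0,1]$. Since $R\chi>0$, we have $\lambda(\zeta_+,1)>\lambda(0,1)=0$. Fix $\tau\in[\tau_0,1)$ with $\lambda(\zeta_+,\tau)>0$. As $\lambda(0,\tau)=(\tau-1)r<0$, there is $\zeta_-\in(0,\zeta_+)$ with $\lambda(\zeta_-,\tau)<0$. Finally, the dilation $s=\sqrt\tau\,s'$ turns $\tau\Delta_m$ into the operator of the weight $m(\sqrt\tau\,s')$. It replaces $a$ by $\sqrt\tau\,a$ and multiplies $Q$ by a positive constant.
\end{proof}

\subsection{Construction of the domain}

We use the following observation twice. Suppose that segments $u^n_\zeta$, defined on a sequence of spaces, approximate a critical segment $u_\zeta$ in the sense that
\begin{equation}\label{eq:convergence}
\lambda(u^n_{\zeta_n})\to\lambda(u_\zeta)\quad\text{and}\quad Q(u^n_{\zeta_n})\to Q(u_\zeta)\qquad\text{whenever }\zeta_n\to\zeta .
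\end{equation}
Then, by compactness of $[\zeta_-,\zeta_+]$, they are critical for large $n$.

\begin{lemma}\label{lem:interval}
Let $m$ be as in Lemma~\ref{lem:halfline}. For large $n$, the interval $(0,n)$ with weight $m$ carries a critical segment whose elements are bounded below by $1/n$.
\end{lemma}

\begin{proof}
A subscript $n$ marks the objects defined on $(0,n)$. Functions and their derivatives are extended by zero for $s>n$. We verify~\eqref{eq:convergence} for
\[
u^n_\zeta=\zeta\chi+\frac1n+A\,\mathbf 1_{[n-2,n]},
\]
with a suitable constant $A$. Let $W_n=A\,R_n\mathbf 1_{[n-2,n]}$, so that $0\le W_n\le A/\delta_v$. On $[n-2,n]$, compare $W_n$ with the solution to the same equation that vanishes at $n-2$ and has zero derivative at $n$. For large $n$ this solution does not depend on $n$, up to a translation. Hence we can fix $A$ such that
\begin{equation}\label{eq:wall}
W_n\ge a+a^2\qquad\text{on }[n-1,n].
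\end{equation}

We claim that $W_n\to0$ locally uniformly. Any local limit $W$ is a bounded nonnegative solution to $D\Delta_mW=\delta_vW$ with $W'(0)=0$. If $W\not\equiv0$, then $W$ is positive and increasing. For large $s$ it is a combination of a growing and a decaying exponential, so it is unbounded. This contradiction proves the claim.

Next, if $f_n\to f$ in $\LL2(m)$, then $z_n=R_nf_n\to Rf$ in $\LL2(m)$. Indeed, $z_n$ and $z_n'$ are bounded in $\LL2(m)$, and the weak formulation identifies their weak limits as $Rf$ and $(Rf)'$. The identity $\delta_v\norm{z_n}^2+D\norm{z_n'}^2=\int f_nz_nm$ then gives strong convergence. The same holds for $S_n$, and hence for $K_n$.

Now let $\zeta_n\to\zeta$. Let $V_n,\lambda_n,\varphi_n$ correspond to $u^n_{\zeta_n}$, and $V,\lambda,\varphi$ to $u_\zeta$. By the above, the $V_n$ are uniformly bounded and converge to $V$ locally uniformly. Using $\varphi$ as a test function, we get $\limsup\lambda_n\le\lambda$. So the $\varphi_n$ are bounded in $\HH1((0,n);m)$ and in $\LL\infty$. Along a subsequence they converge locally uniformly, and locally weakly in $\HH1$, to some $\tilde\varphi\in\HH1(m)$. Set $\vartheta=\int\tilde\varphi^2m\le1$.

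To exclude a loss of mass, fix $s_0$ beyond which $m'/m=2a$, let $n>s_0+2$ and put $F=\sqrt m\,\varphi_n$. Then
\begin{gather*}
\int_{s_0}^n(\varphi_n')^2m\dd s=\int_{s_0}^n(F'-aF)^2\dd s\ge\int_{s_0}^n\left((F')^2+a^2F^2\right)\dd s-aF(n)^2,\\
aF(n)^2\le a\int_{n-1}^n\left(F^2+2\abs{FF'}\right)\dd s\le\int_{n-1}^n\left((F')^2+(a+a^2)F^2\right)\dd s .
\end{gather*}
Together with~\eqref{eq:wall}, these inequalities yield
\[
r+\lambda_n\ge\int_0^{s_0}\left((\varphi_n')^2+V_n\varphi_n^2\right)m\dd s+a^2\left(1-\int_0^{s_0}\varphi_n^2m\dd s\right).
\]
Let first $n\to+\infty$ and then $s_0\to+\infty$. We obtain
\begin{align*}
r+\lambda\ge r+\liminf\lambda_n&\ge\int_0^\infty\left((\tilde\varphi')^2+V\tilde\varphi^2\right)m\dd s+a^2(1-\vartheta)\\
&\ge(r+\lambda)\vartheta+a^2(1-\vartheta).
\end{align*}
Since $r+\lambda<a^2$, it follows that $\vartheta=1$, $\tilde\varphi=\varphi$ and $\lambda_n\to\lambda$. Thus the whole sequence $\varphi_n$ converges to $\varphi$ in $\LL2(m)$. By the uniform bounds, $\varphi_n^2\to\varphi^2$ and $V_n\varphi_n\to V\varphi$ in $\LL2(m)$. Hence $Q$ converges as well.
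\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $n$ as in Lemma~\ref{lem:interval}, and extend the weight and the critical segment evenly to the circle $\mathbb T=\R/2n\mathbb Z$. The functions $V_u$ and $\varphi_u$ are then even, so the segment is still critical. The extended weight is Lipschitz continuous. Choose smooth positive functions $\varrho_\eps$ on $\mathbb T$, with uniformly bounded derivatives, such that $\varrho_\eps^{N-1}\to m$ uniformly as $\eps\to0$.

Let $\mathbb B$ be the open unit ball of $\R^{N-1}$, and let $\Omega_\eps$ be the image of $\mathbb T\times\mathbb B$ under the map
\[
(s,y)\mapsto\left(\left(\frac n\pi+\eps\varrho_\eps y_1\right)\cos\frac{\pi s}n,\ \left(\frac n\pi+\eps\varrho_\eps y_1\right)\sin\frac{\pi s}n,\ \eps\varrho_\eps y_2,\ \dots,\ \eps\varrho_\eps y_{N-1}\right),
\]
where $\varrho_\eps=\varrho_\eps(s)$. For small $\eps$ this is a smooth, bounded and connected domain. We regard the elements of the segment as profiles on $\Omega_\eps$ depending only on $s$. We also divide the Lebesgue measure by $\eps^{N-1}\abs{\mathbb B}$, which changes neither $\lambda$ nor the sign of $Q$. In the coordinates $(s,y)$ the measure is then $(1+o(1))\,m\dd s\dd y/\abs{\mathbb B}$, uniformly, and
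\begin{align*}
\abs{\nabla f}^2&=\left(1+\frac{\pi\eps\varrho_\eps y_1}{n}\right)^{-2}\left(\partial_sf-\frac{\varrho_\eps'}{\varrho_\eps}\,y\cdot\nabla_yf\right)^2+\frac{\abs{\nabla_yf}^2}{\eps^2\varrho_\eps^2}\\
&=(1+O(\eps))\left((\partial_sf)^2+\frac{\abs{\nabla_yf}^2}{\eps^2\varrho_\eps^2}\right).
\end{align*}

Consequently, a family with bounded $\LL2$ norms and bounded Dirichlet integrals is bounded in $\HH1(\mathbb T\times\mathbb B)$. Along a subsequence it converges in $\LL2$ to a function $f$ of $s$ alone, and $\int_{\mathbb T}(f')^2m$ does not exceed the lower limit of the Dirichlet integrals. For a fixed function of $s$, the Dirichlet integrals converge.

The resolvents are obtained by minimizing strictly convex quadratic functionals. Hence these two properties show that $R_\eps f_\eps\to Rf$ and $S_\eps f_\eps\to Sf$ in $\LL2$, whenever $f_\eps\to f=f(s)$ in $\LL2$. In particular, if $\zeta_\eps\to\zeta$, the uniformly bounded functions $V_\eps$ converge to $V$ in $\LL2$. The same two properties, applied to~\eqref{eq:lambda}, give $\lambda_\eps\to\lambda$ and $\varphi_\eps\to\varphi$ in $\LL2$.

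Testing the eigenvalue equation with $\varphi_\eps^{2j-1}$ gives
\[
\norm{\varphi_\eps^j}^2_{\HH1(\mathbb T\times\mathbb B)}\le Cj\norm{\varphi_\eps^j}^2_{\LL2(\mathbb T\times\mathbb B)}\qquad\text{for all }j\ge1,
\]
with $C$ independent of $\eps$ and $j$. Moser's iteration on the fixed set $\mathbb T\times\mathbb B$ then bounds $\varphi_\eps$ in $\LL\infty$, uniformly in $\eps$. Therefore $\varphi_\eps^2\to\varphi^2$ and $V_\eps\varphi_\eps\to V\varphi$ in $\LL2$, and~\eqref{eq:convergence} holds.

So, for small $\eps$, the domain $\Omega_\eps$ carries a critical segment of profiles bounded below by $1/n$. By continuity, one of them has $\lambda=0$, and Lemma~\ref{lem:reduction} applies to it.
\end{proof}

\begin{remark}
The domain in Theorem~\ref{thm:sharp} depends on the constants. On a given domain, the equivalence in Theorem~\ref{thm:criterion} may well hold for some $\sigma<2r$. For $r<\sigma<2r$, on any domain, Theorems~\ref{thm:cure} and~\ref{thm:necessary} leave undecided only the profiles with $\lambda_d(u)<0\le\lambda(u)$.
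\end{remark}

\appendix

\section{Preliminary results on linear problems}\label{se:base}

The following properties of scalar parabolic equations are classical; see~\cite{Davies,LSU}.

\begin{prop}\label{prop:heat}
Let $D>0$, $z_o\in\LL\infty(\Omega)$ and $f,g\in\LL\infty((0,T)\times\Omega)$. The Neumann problem $\pt z=D\Delta z+gz+f$, $z(0)=z_o$, has a unique weak solution, and the comparison principle holds. The solution is bounded, is continuous on $[0,T]$ with values in $\LL2(\Omega)$, and belongs to $\mathbf W^{2,1}_j((t_o,T)\times\Omega)$ for all $t_o>0$ and $1<j<\infty$. If $z_o=0$, one can take $t_o=0$.

Moreover, for every $t_o>0$ there are $c,C>0$ such that the Neumann heat semigroup satisfies
\begin{equation}\label{eq:kernel}
c\int_\Omega f\dd x\le e^{t\Delta}f\le C\int_\Omega f\dd x\qquad\text{for all }t\ge t_o\text{ and }f\in\LL1(\Omega;\R_+).
\end{equation}
\end{prop}

Estimate~\eqref{eq:kernel} holds because the heat kernel at time $t_o$ is continuous and positive on $\overline\Omega\times\overline\Omega$, and the semigroup preserves order and constants.

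For the eigenvalue problem, recall that $\lambda(u)$ is simple, that $\varphi_u$ is continuous and positive on $\overline\Omega$, and that $V_u,\varphi_u,\Psi_u\in\HH2(\Omega)$.

\begin{prop}\label{prop:lambda}
On $\LL\infty(\Omega)$ the map $u\mapsto\lambda(u)$ is nondecreasing, concave and sequentially weakly$^*$ continuous. Its derivative at $u$ in the direction $z$ is $\int_\Omega z\Psi_u\dd x$. Moreover,
\begin{equation}\label{eq:supergradient}
\lambda(\tilde u)\le\lambda(u)+\int_\Omega(\tilde u-u)\Psi_u\dd x,
\end{equation}
and equality implies $\beta(V_{\tilde u}-V_u)\equiv\lambda(\tilde u)-\lambda(u)$.
\end{prop}

\begin{proof}
By~\eqref{eq:lambda}, $\lambda$ is an infimum of nondecreasing affine functions of $u$, and $\abs{\lambda(\tilde u)-\lambda(u)}\le\beta\norm{V_{\tilde u}-V_u}_{\LL\infty}$. By elliptic regularity, $R$ maps weakly$^*$ convergent sequences into uniformly convergent ones. This proves the first statement.

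Since $R$ is self-adjoint, $\beta\int_\Omega V_z\varphi_u^2=\int_\Omega z\Psi_u$. So the expression of the derivative is the first order perturbation formula for a simple eigenvalue~\cite{Kato}, and~\eqref{eq:supergradient} follows by using $\varphi_u$ as a test function for $\lambda(\tilde u)$. In case of equality $\varphi_{\tilde u}=\varphi_u$, and it suffices to subtract the two eigenvalue equations.
\end{proof}

\end{document}
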